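# Unanticipated replenishment: the minimax regret of dynamic service composition without a minimum supply rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A platform allocates $I$ services to $J$ types of requests over $T$ timesteps while the services are replenished at random. Requests and replenishment are i.i.d. with unknown laws. Existing regret bounds of order $\sqrt T$ require bounded data and a positive lower bound on every supply rate. We remove these requirements and determine the minimax regret up to absolute constants. Suppose that rewards lie in $[0,1]$, consumption is a non-negative integer, and the second moment of each service's replenishment is at most $K$ times its mean, for a known $K\ge1$. For $T,J\ge2$, the minimax regret against the offline optimum is

$$\Theta\Big(\min\Big\{T,\sqrt{KTd\log(eI/d)}\Big\}\Big),\qquad d=\min\{I,J\}.$$

The upper bound has constant 13 and is attained without solving any linear program. It does not depend on initial inventories, supply rates or request sizes. The logarithm reflects the unknown replenishment law. With two request types and deliveries of at most one unit, a platform that knows the laws can keep its regret below $32\sqrt T$ for every $I$, whereas otherwise the minimax regret has order $\min\{T,\sqrt{T\log(eI)}\}$.

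**KEYWORDS**

Cloud manufacturing, online resource allocation, replenishment, minimax regret, barrier prices

## 1. Introduction

A cloud manufacturing platform fulfils each request by combining several services, such as machining, assembly and delivery. The platform operator (PO) must accept or reject a request as soon as it arrives. Meanwhile, providers add capacity at times and in amounts that the PO cannot foresee. Hu et al. (2024) call this problem Dynamic Service Composition with Unanticipated Replenishment (DSC-UR), and state an $O(\sqrt T)$ regret bound for a dual-price policy. In a more general model, Chen et al. (2026) prove an $\widetilde O(\sqrt T)$ upper bound and an $\Omega(\sqrt T)$ lower bound.

The exponent of $T$ is therefore known, but this says little about a large platform. Such a platform lists many services, some of which are supplied rarely and in batches, and its requests vary widely in size. The bound of Hu et al. grows faster than linearly in the number of services and quadratically in the largest request size. It is infinite if some service starts empty and may receive nothing in a timestep. Chen et al. also require bounded data and a positive lower bound on all mean supplies.

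We determine which of these dependences are necessary. Throughout, inputs are i.i.d., rewards lie in $[0,1]$, and every non-zero consumption is at least one unit. A parameter $K\ge1$ bounds the batch size of replenishment in a second-moment sense (Assumption 1). Our contributions are as follows.

1. We propose Self-Scaled Barrier Pricing (SSBP). Given $K$, its regret is at most $13\sqrt{KTd\log(eI/d)}\le13\sqrt{KIT}$, where $d=\min\{I,J\}$ (Theorem 1). It needs no minimum supply rate, initial stock, bound on request sizes or non-degeneracy condition. Running it without knowledge of $K$ costs at most a further factor $\sqrt K$ in the bound.
2. We prove a matching lower bound, capped at order $T$, for all $T,J\ge2$ and $I,K\ge1$ (Theorem 2). It holds even if the request law is known. The bounds also match, with $d=\min\{I,J,1/\rho\}$, when all supply rates are at least a given $\rho\le1/3$ and all consumptions are at most $K$.
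3. We show that a PO who knows the laws can achieve a regret bound independent of $I$, provided replenishment has bounded range (Theorem 3). Thus the logarithm in the minimax rate is a cost of learning.

**Outline** Section 2 reviews related work and Section 3 sets up the model. Section 4 presents SSBP and its regret bound. Section 5 gives the lower bound and the comparison with an informed PO, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature Review

### 2.1. *Online resource allocation*

With fixed budgets, dual descent attains $O(\sqrt T)$ regret, with a constant that grows as the per-period budget shrinks (Balseiro, Lu, and Mirrokni 2023). If every budget is at least $B$ times the largest request, the optimal competitive ratio is $1-\Theta(\sqrt{\log I/B})$ for large $B$ (Agrawal, Wang, and Ye 2014; Kesselheim et al. 2014). The lower-bound construction in that line of work uses a number of request types that grows with $I$. For a fixed finite-type instance, constant regret is possible (Vera and Banerjee 2021; Li and Zhang 2026), but the constant depends on the instance.

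### 2.2. *Allocation with replenishment*

The closest works are Hu et al. (2024), whose model we adopt, and Chen et al. (2026). Besides the bounds above, Chen et al. obtain $O(\log T)$ and $O(\log^2T)$ regret under non-degeneracy conditions. Their model permits negative and arbitrarily small consumption, which ours does not.

Chiefari, Stradi, and Marchesi (2026) study a different model, in which actions replenish the budgets. Their stochastic regret bound has order $I\sqrt T$ divided by a guaranteed per-period supply margin.

### 2.3. *Techniques*

Several of our ingredients come from earlier work.

- Rejecting an initial block of requests to build a buffer is the approach of Chen et al. (2026). We also use the buffer to set a separate price scale for each service.
- Exponential prices go back to Awerbuch, Azar, and Plotkin (1993), and our one-step comparison is a drift-plus-penalty argument (Neely 2010). Bubeck, Cohen, and Li (2018) combine entropy with a logarithmic barrier in bandit problems.
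- The lower bound combines a rare marginal request type, as in Arlotto and Gurvich (2019), with the standard second-moment method for testing against a mixture (Tsybakov 2009).
- Lemma 3 uses the shrinking argument of Blum and Kalai (1999).

To our knowledge, the literature on exogenous replenishment leaves three gaps:

1. No regret bound of order $\sqrt T$ is uniform over supply rates and request sizes.
2. The optimal dependence on $I$, $J$ and the batch size is undetermined.
3. It is not known whether knowing the replenishment law changes the order of the worst-case regret.

## 3. Problem Formulation

### 3.1. *Notations*

We write $[T]=\{1,\dots,T\}$ and $x^+=\max\{x,0\}$, and $\mathbb I(\cdot)$ is the indicator function. Vectors are bold and logarithms are natural. A maximum over the empty set is $0$, and $x/0=\infty$ for $x>0$.

### 3.2. *Problem description*

Service $i\in[I]$ has initial inventory $C_i\ge0$. A request of type $j\in[J]$ pays $r_j\in[0,1]$ and consumes $a_{ij}\in\{0\}\cup[1,\infty)$ units of service $i$. This includes the integer consumption of Hu et al. (2024). We say that $j$ *uses* $i$ if $a_{ij}>0$. For rewards in $[0,\bar r]$, all bounds are multiplied by $\bar r$.

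In timestep $t$, a replenishment vector $\boldsymbol R_t\in\mathbb R_+^I$ with finite mean arrives, followed by at most one request. The request has type $j(t)=j$ with probability $\lambda_j$, where $\sum_j\lambda_j\le1$. A timestep without a request has zero reward and consumption. The pairs $(\boldsymbol R_t,j(t))$ are i.i.d., and the two components of a pair may be dependent. The PO knows $T$, $I$, $J$ and $\boldsymbol C$, and sees the reward and consumption of each arriving request.

Let $\underline R_i$ be the essential infimum of $R_{it}$. The *supply rate* of service $i$ is

$$\beta_i=C_i/T+\mathbb E[R_{it}].$$

**Assumption 1.** *For some $K\ge1$, we have $\mathbb E[(R_{it}-\underline R_i)^2]\le K\beta_i$ for all $i\in[I]$.*

The assumption holds if $\mathbb E[R_{it}^2]\le K\,\mathbb E[R_{it}]$, and it holds if $R_{it}\le\underline R_i+K$ almost surely. Every replenishment law with finite variance satisfies it for some $K$ that does not depend on $T$.

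### 3.3. *Models*

The offline optimum is

$$\mathrm{OFF}_T=\max_{\boldsymbol x\in\{0,1\}^T}\Big\{\sum_{t=1}^Tr_{j(t)}x_t:\ \sum_{\tau\le t}\boldsymbol a_{j(\tau)}x_\tau\le\boldsymbol C+\sum_{\tau\le t}\boldsymbol R_\tau\ \ \forall t\in[T]\Big\}.\tag{1}$$

An online policy, possibly randomised, must satisfy the same constraints on every sample path. Its revenue is $\mathrm{ALG}_T$. The fluid relaxation is

$$V=\max\Big\{\sum_jr_jy_j:\ \sum_ja_{ij}y_j\le\beta_i\ \ \forall i,\quad0\le y_j\le\lambda_j\ \ \forall j\Big\}.\tag{2}$$

The expected offline acceptance counts, divided by $T$, are feasible for (2). Hence $\mathbb E[\mathrm{OFF}_T]\le TV$. This remains true if (1) is relaxed to fractional decisions and to the constraints at $t=T$ alone. Note also that $V\le1$.

### 3.4. *Evaluation metric*

The regret of a policy is $\mathit{Regret}_T=\mathbb E[\mathrm{OFF}_T-\mathrm{ALG}_T]$.

Fix $T,I,J,K$. Let $\mathcal M_0$ be the class of all instances satisfying Assumption 1. To cover the usual setting with a minimum supply rate as well, let $\mathcal M_\rho$, for $0<\rho\le1/3$, be the subclass with $\beta_i\ge\rho$ and $a_{ij}\le K$ for all $i,j$. For $\rho\in[0,1/3]$, put

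$$d=\min\{I,J,1/\rho\}\in[1,I],\qquad L=\log(eI/d)\ge1.\tag{3}$$

Since $x\log(eI/x)$ increases on $[1,I]$, we have $dL\le I$. The *minimax regret* on $\mathcal M_\rho$ is the infimum over policies of the supremum of $\mathit{Regret}_T$ over $\mathcal M_\rho$.

## 4. Self-Scaled Barrier Pricing Algorithm

### 4.1. *Details of SSBP algorithm*

SSBP uses $L$, a warm-up length $n$ and a parameter $\epsilon>0$. It maintains a working stock $\boldsymbol Q(t)$, into which the initial inventory is released evenly. It rejects everything in the first $n$ timesteps and then gives service $i$ the scale $s_i=Q_i(n)/L$.

Let $\mathcal A=\{i:s_i>0\}$. For $i\in\mathcal A$ and $q>0$, define a potential and a price by

$$\phi_i(q)=-\frac1\epsilon\log\big(1-e^{-q/s_i}\big),\qquad p_i(q)=-\phi_i'(q)=\frac1{\epsilon s_i(e^{q/s_i}-1)}.\tag{4}$$

Set $\phi_i(q)=\infty$ for $q\le0$. The function $\phi_i$ is positive, non-increasing and convex. The charge for a type $j$ request at stock $\boldsymbol q$ is

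$$\pi_j(\boldsymbol q)=\sum_{i:\,a_{ij}>0}\big[\phi_i(q_i-a_{ij})-\phi_i(q_i)\big],$$

with $\pi_j=\infty$ if $j$ uses a service outside $\mathcal A$.

> **Algorithm 1** SSBP
>
> **Input:** $T,\boldsymbol C,L,n,\epsilon$. Set $\boldsymbol Q(0)=\boldsymbol 0$.
>
> For $t=1,\dots,T$:
> 1. Set $\boldsymbol Q^+(t)=\boldsymbol Q(t-1)+\boldsymbol C/T+\boldsymbol R_t$.
> 2. If $t>n$, a type $j$ request arrives and $r_j>\pi_j(\boldsymbol Q^+(t))$, *accept* it and set $\boldsymbol Q(t)=\boldsymbol Q^+(t)-\boldsymbol a_j$.
> 3. Otherwise *reject* any request and set $\boldsymbol Q(t)=\boldsymbol Q^+(t)$.
> 4. If $t=n$, set $s_i=Q_i(n)/L$ for all $i$.

An accepted request has a finite charge, so $\boldsymbol Q(t)\ge\boldsymbol 0$ at all times. The physical inventory is $\boldsymbol Q(t)+(1-t/T)\boldsymbol C$, so SSBP is feasible. Each timestep takes $O(I)$ evaluations of elementary functions.

The potential has two regimes. At low stock it is a logarithmic barrier, which removes the dependence on request sizes. At high stock it decays exponentially, so that the number of services beyond $d$ enters only through $L$.

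### 4.2. *Basic properties for SSBP*

The first lemma compares changes in the potential with linear prices. We omit the index $i$.

**Lemma 1.** *Let $q>0$.*

*(i) For every $z\ge0$,*

$$\phi(q)-\phi(q+z)\ge\min\{p(q),1\}\Big(z-\tfrac12(\epsilon+1/s)z^2\Big).$$

*(ii) If $a>0$, $ap(q)\le1$ and $\epsilon+a/s<1$, then $a<q$ and*

$$\phi(q-a)-\phi(q)\le\frac{a\,p(q)}{1-\epsilon-a/s}.$$

In this subsection and the next, let $n<T$. Fix an optimal solution $\boldsymbol y$ of (2), and define

$$u_j=\max_{i:\,a_{ij}>0}\frac{\max\{a_{ij},K\}}{s_i},\qquad U=\sum_jy_j\min\{1,u_j\},\qquad\Phi_t=\sum_{i\in\mathcal A}\phi_i(Q_i(t)).$$

Here $u_j$ measures how large the requests and deliveries relevant to type $j$ are, relative to the learned scales. Let $\mathcal H_t$ be the history up to the end of timestep $t$.

**Proposition 1.** *Under Assumption 1, for every $t>n$, SSBP satisfies*

$$\mathbb E\big[r_{j(t)}x_t+\Phi_{t-1}-\Phi_t\mid\mathcal H_{t-1}\big]\ge V-2K\epsilon-2U.$$

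### 4.3. *Learning the scales*

A short warm-up cannot estimate the rate of a rarely supplied service. However, such a service supports few requests even in the fluid solution. The next lemma quantifies this trade-off, and it takes the place of a minimum supply rate.

**Lemma 2.** *For an instance in $\mathcal M_\rho$, let $w_j=\max_{i:\,a_{ij}>0}\max\{a_{ij},K\}/\beta_i$. Then $\sum_{j:\,y_j>0}y_jw_j\le Kd$.*

**Proposition 2.** *For an instance in $\mathcal M_\rho$, we have $\Phi_n\le0.6\,d/\epsilon$ on every sample path, and $\mathbb E[U]\le11KdL/n$.*

### 4.4. *Regret upper bound*

**Theorem 1.** *Let $\rho\in[0,1/3]$, let $d$ and $L$ be as in (3), and let $\kappa\ge1$. Run SSBP with*

$$n=\big\lceil4\sqrt{\kappa TdL}\,\big\rceil,\qquad\epsilon=\tfrac12\sqrt{d/(\kappa T)}.$$

*On every instance in $\mathcal M_\rho$,*

$$\mathit{Regret}_T\le TV-\mathbb E[\mathrm{ALG}_T]\le6.5\Big(1+\frac K\kappa\Big)\sqrt{\kappa TdL}.$$

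*In particular, $\kappa=K$ gives*

$$\mathit{Regret}_T\le13\sqrt{KTd\log(eI/d)}\le13\sqrt{KIT}.$$

With $\kappa=1$ and $\rho=0$, the policy uses no information about either law, and its regret is at most $13K\sqrt{TdL}$.

**Remark 1.** When all services bind, the explicit bound stated by Hu et al. (2024, Appendix B.6) has order

$$\bar aI\Big(\sqrt{M\log(eI)}+1/\underline d\Big)\sqrt T.$$

Here $\bar a_i=\max_ja_{ij}$, $\bar a=\max_i\bar a_i$, $\bar R_i$ is an upper bound on $R_{it}$, $\sqrt M=\max_i(\bar R_i-\underline R_i+\bar a_i)$, and $\underline d=\min_i(C_i/T+\underline R_i)$. In their setting one may take $K=\max\{1,\max_i(\bar R_i-\underline R_i)\}\le\sqrt M$.

Theorem 1 thus removes $\bar a$ and $\underline d$, replaces $\sqrt M$ by $\sqrt K$, and replaces $I\sqrt{\log(eI)}$ by at most $\sqrt I$. Their argument also needs a complementarity assumption and posits a stability inequality for dual prices (their equation (12)). We use neither.

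**Remark 2.** The decisions of SSBP do not change when the unit of a service is rescaled. If there is no replenishment, we may rescale so that every positive consumption is at least one, and then take $K=1$. Theorem 1 therefore gives regret at most $13\sqrt{IT}$ for classical finite-type online packing with arbitrary non-negative real sizes and arbitrary budgets.

## 5. Lower Bound and Performance Comparison

### 5.1. *Comparison with all online policies*

The hard instances consist of $D$ groups of $m$ services. Each group serves a frequent high-reward type and a rare low-reward type, and both types use the whole group. Either all $m$ services are supplied fast enough for both types, or one hidden service is slightly too slow even for the high type. The PO must decide on a constant fraction of the low requests before it can tell the two cases apart.

**Proposition 3.** *Let $k,D,m$ be positive integers with $T\ge10^9kD\log(em)$. There is a finite family of instances with $Dm$ services, $2D$ request types, consumption in $\{0,1\}$, deliveries in $\{0,k\}$ and supply rates at least $1/(3D)$, such that:*

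*(i) the instances differ only in the replenishment law;*

*(ii) every online policy has regret at least $\sqrt{kTD\log(em)}/40000$ on one of them.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $T,J\ge2$, $I,K\ge1$ and $\rho\in[0,1/3]$, every online policy has*

$$\mathit{Regret}_T\ge c\min\Big\{T,\sqrt{KTd\log(eI/d)}\Big\}$$

*on some instance in $\mathcal M_\rho$. This holds even if the policy knows everything except the replenishment law. The instance can be chosen with consumption in $\{0,1\}$, integer initial inventory, and integer deliveries of at most $K$ units that are independent of the requests.*

Regret never exceeds $T$, so Theorems 1 and 2 determine the minimax regret on $\mathcal M_\rho$ up to absolute constants. The same rate holds for every benchmark whose expectation lies between $\mathbb E[\mathrm{OFF}_T]$ and $TV$. This includes both linear relaxations used by Hu et al. (2024).

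The hard instances depend on $T$, so there is no conflict with logarithmic bounds for fixed non-degenerate instances. We have not optimised $c$.

### 5.2. *Comparison with an informed operator*

Now suppose that the PO knows the laws. The following lemma bounds the advantage of hindsight when a plan has only $J$ parameters, however many constraints it must meet.

**Lemma 3.** *Let $f$ be a uniformly bounded random continuous concave function on a compact box in $\mathbb R^J$ with non-empty interior, and let $F=\mathbb E[f]$. Suppose that $\mathbb E[e^{\eta(f(\boldsymbol v)-F(\boldsymbol v))}]\le e^{\eta^2\sigma^2/2}$ for all $\boldsymbol v$ and all $\eta>0$. Then*

$$\mathbb E[\max f]\le\max F+\sigma\sqrt{8J\log2}.$$

**Theorem 3.** *Let $K\ge1$ and suppose that $R_{it}\le\underline R_i+K$ almost surely for all $i$. There is an online policy, depending on the request types and on the laws of requests and replenishment, whose regret against (1) is at most $11KJ^{3/2}\sqrt T$, whatever the value of $I$.*

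We do not claim that this policy is efficient, or that its dependence on $J$ and $K$ is optimal.

### 5.3. *Summary*

For $T,J\ge2$, the results give the following picture.

| Instances | Laws | Worst-case regret of the best policy |
|---|---|---|
| $\mathcal M_0$, $I\le J$ | unknown | $\Theta(\min\{T,\sqrt{KIT}\})$ |
| $\mathcal M_0$, $I\ge J$ | unknown | $\Theta(\min\{T,\sqrt{KJT\log(eI/J)}\})$ |
| $\mathcal M_\rho$, $3\le1/\rho\le\min\{I,J\}$ | unknown | $\Theta(\min\{T,\sqrt{KT\log(eI\rho)/\rho}\})$ |
| $J=2$, deliveries in $[0,1]$ | unknown | $\Theta(\min\{T,\sqrt{T\log(eI)}\})$ |
| $J=2$, deliveries in $[0,1]$ | known | at most $32\sqrt T$ |

The last two rows show that not knowing the replenishment law can increase the worst-case regret by an unbounded factor.

## 6. Conclusion

For i.i.d. inputs with bounded rewards, integer consumption and a second-moment bound $K$ on replenishment, we have determined the minimax regret of DSC-UR jointly in $T$, $I$, $J$ and $K$. A single pricing rule attains it, with no condition on supply rates, initial inventory or request sizes. Two questions remain open: the exact rate for an informed PO, and whether the optimal dependence on $K$ can be achieved without knowing $K$.

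## Appendix A. Auxiliary inequalities

### A.1. *Lower tail of a non-negative sum (Maurer 2003)*

Let $\xi_1,\dots,\xi_n\ge0$ be independent, with $\sum_t\mathbb E[\xi_t^2]\le v$ for some $v>0$. For $z>0$,

$$\mathbb P\Big(\sum_t(\xi_t-\mathbb E[\xi_t])\le-z\Big)\le e^{-z^2/(2v)}.$$

This follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and the Chernoff bound with parameter $z/v$.

### A.2. *A maximal inequality*

Let $\zeta_1,\dots,\zeta_T\le1$ be independent and centred, with $\sum_t\mathbb E[\zeta_t^2]\le v$. For $0<z\le2v$,

$$\mathbb P\Big(\max_{t\le T}\sum_{\tau\le t}\zeta_\tau\ge z\Big)\le e^{-z^2/(4v)}.$$

To see this, apply Doob's inequality to $\exp(\eta\sum_{\tau\le t}\zeta_\tau)$ with $\eta=z/(2v)\le1$, and use $e^x\le1+x+x^2$ for $x\le1$.

### A.3. *Bounded differences (McDiarmid 1989)*

Let $g$ be a function of $T$ independent random vectors that changes by at most $b$ when one of them is changed. Then $\mathbb E[e^{\eta(g-\mathbb E[g])}]\le e^{\eta^2Tb^2/8}$ for all real $\eta$.

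## Appendix B. Proofs

### B.1. *Proof of Lemma 1*

(i) Differentiating (4) gives $p'=-p\,(\epsilon p+1/s)$. The continuous function $\log\min\{p,1\}$ therefore has derivative $0$ where $p>1$, and derivative at least $-(\epsilon+1/s)$ where $p<1$. For $x\ge0$, it follows that

$$p(q+x)\ge\min\{p(q),1\}\,e^{-(\epsilon+1/s)x}\ge\min\{p(q),1\}\big(1-(\epsilon+1/s)x\big).$$

Integrate over $x\in[0,z]$.

(ii) Put $h=(e^{a/s}-1)/(e^{q/s}-1)$. Since $e^x-1\le x/(1-x)$ for $0\le x<1$,

$$h=\epsilon\,p(q)\,s(e^{a/s}-1)\le\frac{\epsilon\,a\,p(q)}{1-a/s}\le\frac\epsilon{1-a/s}<1.$$

Hence $a<q$. Moreover $(1-e^{-(q-a)/s})/(1-e^{-q/s})=1-h$, so

$$\phi(q-a)-\phi(q)=-\frac{\log(1-h)}\epsilon\le\frac h{\epsilon(1-h)}\le\frac{a\,p(q)}{1-\epsilon-a/s}.\qquad\square$$

### B.2. *Proof of Proposition 1*

Condition on $\mathcal H_{t-1}$ throughout. The acceptance rule gives

$$r_{j(t)}x_t+\Phi_{t-1}-\Phi_t=\sum_{i\in\mathcal A}\big[\phi_i(Q_i(t-1))-\phi_i(Q_i^+(t))\big]+\big(r_{j(t)}-\pi_{j(t)}(\boldsymbol Q^+(t))\big)^+,\tag{B1}$$

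where the last term is zero if no request arrives. Let $q_i=Q_i(t-1)+C_i/T+\underline R_i$. For $i\in\mathcal A$ and $j\in[J]$, define

$$\tilde p_i=\min\{p_i(q_i),1\},\qquad\gamma_i=(1-K\epsilon-K/s_i)^+,\qquad\theta_j=(1-K\epsilon-u_j)^+.$$

These quantities are determined by $\mathcal H_{t-1}$. If $\theta_j>0$ and $j$ uses $i$, then

$$i\in\mathcal A,\qquad\theta_j\le\gamma_i,\qquad\theta_j\le1-\epsilon-a_{ij}/s_i.\tag{B2}$$

*Supply.* Write $Q_i^+(t)=q_i+\xi_i$, where $\xi_i=R_{it}-\underline R_i\ge0$. By convexity,

$$\phi_i(Q_i(t-1))-\phi_i(q_i)\ge(C_i/T+\underline R_i)\,\tilde p_i.$$

By Lemma 1(i) and Assumption 1,

$$\mathbb E[\phi_i(q_i)-\phi_i(q_i+\xi_i)]\ge\tilde p_i\Big(\mathbb E[\xi_i]-\tfrac12(\epsilon+1/s_i)K\beta_i\Big).$$

Add these two inequalities. Since the total decrease of $\phi_i$ is also non-negative,

$$\mathbb E\big[\phi_i(Q_i(t-1))-\phi_i(Q_i^+(t))\big]\ge\gamma_i\beta_i\tilde p_i.\tag{B3}$$

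*Demand.* For $j$ with $\theta_j>0$, put $P_j=\sum_{i\in\mathcal A}a_{ij}\tilde p_i$. We claim that

$$(r_j-\pi_j(\boldsymbol q))^+\ge\theta_j(\theta_jr_j-P_j).\tag{B4}$$

This is clear if $P_j\ge\theta_jr_j$. Otherwise $P_j<1$. Every service $i$ used by $j$ has $a_{ij}\ge1$, so $\tilde p_i<1$. Thus $\tilde p_i=p_i(q_i)$ and $a_{ij}p_i(q_i)<1$. Lemma 1(ii) and (B2) now give $\pi_j(\boldsymbol q)\le P_j/\theta_j$. Hence $r_j-\pi_j(\boldsymbol q)\ge(\theta_jr_j-P_j)/\theta_j$, which implies (B4) because $\theta_j\le1$.

By convexity, $\pi_j$ is non-increasing in the stock, and $\boldsymbol Q^+(t)\ge\boldsymbol q$ almost surely. Using $\lambda_j\ge y_j$, (B4), (B2) and the constraints of (2), the last term of (B1) has expectation at least

$$\sum_{j:\,\theta_j>0}y_j\theta_j(\theta_jr_j-P_j)\ge\sum_jy_j\theta_j^2r_j-\sum_{i\in\mathcal A}\gamma_i\beta_i\tilde p_i.$$

Adding (B3) over $i\in\mathcal A$ cancels the price terms. Finally,

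$$1-\theta_j^2\le2(1-\theta_j)\le2K\epsilon+2\min\{1,u_j\}.$$

Since $r_j\le1$ and $\sum_jy_j\le1$, we obtain $\sum_jy_j\theta_j^2r_j\ge V-2K\epsilon-2U$. $\square$

### B.3. *Proof of Lemma 2*

It suffices to consider types with $y_j>0$ that use some service. Every service that they use has $\beta_i>0$. Let $i(j)$ attain the maximum defining $w_j$. Since $\max\{a,K\}\le Ka$ for $a\ge1$,

$$y_jw_j\le K\,\frac{a_{i(j)j}\,y_j}{\beta_{i(j)}}.$$

By the constraints of (2), the types sharing one value of $i(j)$ contribute at most $K$ in total. There are at most $\min\{I,J\}$ such values. If $\rho>0$, we also have $w_j\le K/\rho$ and $\sum_jy_j\le1$. $\square$

### B.4. *Proof of Proposition 2*

For $i\in\mathcal A$ we have $Q_i(n)/s_i=L$. Since $e^L=eI/d$ and $d\le I$,

$$\Phi_n\le-\frac I\epsilon\log(1-e^{-L})\le\frac I{\epsilon(e^L-1)}\le\frac d{\epsilon(e-1)}\le\frac{0.6\,d}\epsilon.$$

Call service $i$ *short* if $Q_i(n)<n\beta_i/2$. We have $\mathbb E[Q_i(n)]=n\beta_i$. For $\beta_i>0$, inequality A.1, applied to the variables $R_{it}-\underline R_i$ with $v=nK\beta_i$, gives

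$$\mathbb P(i\text{ is short})\le e^{-n\beta_i/(8K)}.$$

Let $\beta_*=8KL/n$. We claim that every type with $y_j>0$ satisfies

$$\min\{1,u_j\}\le\frac{8L}n\,w_j+\sum_{i:\,\beta_i>\beta_*}a_{ij}\,\mathbb I(i\text{ is short}).\tag{B5}$$

There are three cases.

- If $j$ uses a service with $\beta_i\le\beta_*$, then $w_j\ge K/\beta_*=n/(8L)$, so the first term is at least $1$.
- If $j$ uses a short service with $\beta_i>\beta_*$, then the second term is at least $1$.
- Otherwise every service used by $j$ has $s_i\ge n\beta_i/(2L)$, so $u_j\le2Lw_j/n$.

Multiply (B5) by $y_j$, sum over $j$ and take expectations. Lemma 2 and the constraints of (2) give

$$\mathbb E[U]\le\frac{8KdL}n+\sum_{i:\,\beta_i>\beta_*}\beta_i\,e^{-n\beta_i/(8K)}.$$

The function $\beta\mapsto\beta e^{-n\beta/(8K)}$ decreases for $\beta\ge8K/n$, and $\beta_*\ge8K/n$. The last sum is therefore at most $I\beta_*e^{-L}=8KdL/(en)$. Since $8(1+1/e)<11$, the bound follows. $\square$

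### B.5. *Proof of Theorem 1*

Let $G=\sqrt{\kappa TdL}\ge1$, so that $4G\le n\le5G$. If $n\ge T$, then $TV\le5G$ and the bound holds.

Suppose that $n<T$. We have $0\le\Phi_t\le\Phi_{t-1}+1$ for $t>n$, and $\Phi_n$ is bounded, so all potentials are integrable. Sum Proposition 1 over $t=n+1,\dots,T$ and use $\Phi_T\ge0$:

$$\mathbb E[\mathrm{ALG}_T]+\mathbb E[\Phi_n]\ge(T-n)\big(V-2K\epsilon-2\,\mathbb E[U]\big).$$

By $V\le1$ and Proposition 2,

$$
\begin{aligned}
TV-\mathbb E[\mathrm{ALG}_T]&\le n+\frac{0.6\,d}\epsilon+2K\epsilon T+\frac{22KdLT}n\\
&\le5G+1.2G+\frac K\kappa G+5.5\frac K\kappa G\\
&\le6.5\Big(1+\frac K\kappa\Big)G.\qquad\square
\end{aligned}
$$

### B.6. *Proof of Proposition 3*

*Step 1: construction.* Put

$$\ell=\log(em),\qquad N=T/D,\qquad\Delta=\big\lceil5\sqrt{kN\ell}\,\big\rceil,\qquad\delta=\Delta/N.$$

Also put $t_0=\lfloor T/4000\rfloor$ and $\mu=t_0\Delta/T$. The hypothesis $N\ge10^9k\ell$ gives

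$$25kN\ell\le\Delta^2\le36kN\ell,\qquad\delta\le1/16,\qquad\mu\ge\Delta/5000\ge31.$$

There are $D$ disjoint groups of $m$ services, and every service has initial inventory $\Delta$. Each group has two request types, both consuming one unit of every service in the group:

- a *high* type, with reward $1$ and arrival probability $1/(2D)$;
- a *low* type, with reward $1/2$ and arrival probability $\delta/D$.

In each timestep a service receives either $k$ units or nothing, independently of the other services and of the requests. The delivery probability is $q_0$ for a *normal* service and $q_1$ for a *slow* service, where

$$q_0=\frac{1/2+\delta}{kD},\qquad q_1=\frac{1/2-2\delta}{kD}.$$

All supply rates are at least $3/(8D)\ge1/(3D)$.

Draw the instance at random, independently across groups. With probability $1/2$, all services in a group are normal. Otherwise exactly one, chosen uniformly, is slow.

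The offline problem separates over groups. Hence $\mathrm{OFF}_T-\mathrm{ALG}_T$ is a sum of group losses, each non-negative on every sample path. We show that each group has expected loss at least $\mu/40$.

Fix a group. Let $\mathbb P_0$ be the law given that the group has no slow service, and $\mathbb P_1$ the law given that it has one. Let $H(t)$ and $Y(t)$ count its high and low arrivals up to time $t$. Put

$$M(t)=\Delta+\min_i\sum_{\tau\le t}R_{i\tau},$$

where the minimum is over the group. Decisions for the group are feasible exactly when, for every $t$, at most $M(t)$ of its requests are accepted by time $t$. Let $X$ be the number of its low requests that the policy accepts by time $t_0$. Define the events

$$
\begin{aligned}
\mathcal E&=\{H(t)+Y(t)\le M(t)\ \ \forall t\le T\}\cap\{Y(t_0)\ge\mu/2\},\\
\mathcal G&=\{H(t)\le M(t)\ \ \forall t\le t_0\}\cap\{X\ge\mu/4\},\\
\mathcal B&=\{H(T)>M(T)\}.
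\end{aligned}
$$

*Step 2: the loss is at least $\mu/8$ on $\mathcal E\setminus\mathcal G$ and on $\mathcal G\cap\mathcal B$.*

On $\mathcal E\setminus\mathcal G$, the offline solution accepts every request of the group, while $X<\mu/4$. The policy has therefore rejected at least $\mu/4$ low requests.

On $\mathcal G\cap\mathcal B$, let $t_1\in(t_0,T]$ be the first time with $H(t_1)>M(t_1)$. Let $b$ be the number of the group's requests that the policy accepts by time $t_1$. Since $M$ is integer-valued,

$$b\le M(t_1)\le H(t_1)-1\le H(t_1-1).$$

Replace these $b$ requests by the first $b$ high requests, and keep all decisions after $t_1$. The new solution is feasible before $t_1$ because $H(t)\le M(t)$ there. From $t_1$ on, its cumulative count equals that of the policy. It earns at least $X/2\ge\mu/8$ more than the policy.

*Step 3: $\mathbb P_0(\mathcal E)\ge0.86$ and $\mathbb P_1(\mathcal B)\ge0.96$.*

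Under $\mathbb P_0$, for each service $i$ in the group, the process $H(t)+Y(t)-\sum_{\tau\le t}R_{i\tau}$ has independent centred increments that are at most $1$. Its total variance is at most $(1+k)(1/2+\delta)N\le9kN/8$. By A.2 and a union bound, the first condition in $\mathcal E$ fails with probability at most

$$m\,e^{-2\Delta^2/(9kN)}\le m\,e^{-5\ell}\le e^{-5}<0.01.$$

The variable $Y(t_0)$ is binomial with mean $\mu$. By Chebyshev's inequality, the second condition fails with probability at most $4/\mu<0.13$.

If service $i$ is slow, then $H(T)-\sum_{\tau\le T}R_{i\tau}$ has mean $2\Delta$ and variance at most $kN$. Outside $\mathcal B$, this variable is at most $\Delta$. Chebyshev's inequality gives $\mathbb P_1(\mathcal B^c)\le kN/\Delta^2\le0.04$.

*Step 4: $|\mathbb P_1(\mathcal G)-\mathbb P_0(\mathcal G)|\le0.42$.*

The event $\mathcal G$ depends only on the first $t_0$ timesteps and on the policy's randomness. On these data, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $\Lambda=\frac1m\sum_i\Lambda_i$. Here $\Lambda_i$ is the slow-to-normal likelihood ratio of $(R_{i1},\dots,R_{it_0})$.

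Under $\mathbb P_0$, the $\Lambda_i$ are independent, with mean $1$ and second moment $(1+\chi)^{t_0}$, where

$$\chi=\frac{(q_0-q_1)^2}{q_0(1-q_0)}\le\frac{42\,\delta^2}{kD}.$$

This bound uses $q_0\ge1/(2kD)$ and $1-q_0\ge7/16$. It follows that

$$t_0\chi\le\frac{42}{4000}\cdot\frac{\Delta^2}{kN}\le\frac\ell2,\qquad\operatorname{Var}_0(\Lambda)\le\frac{e^{\ell/2}-1}m=\sqrt{\frac em}-\frac1m\le\frac e4.$$

The total variation distance is therefore $\frac12\mathbb E_0|\Lambda-1|\le\sqrt e/4<0.42$.

*Step 5: conclusion.* By Steps 3 and 4,

$$\mathbb P_0(\mathcal E\setminus\mathcal G)+\mathbb P_1(\mathcal G\cap\mathcal B)\ge0.86-\mathbb P_0(\mathcal G)+\mathbb P_1(\mathcal G)-0.04\ge0.4.$$

By Step 2, the expected loss of the group is at least

$$\frac12\cdot0.4\cdot\frac\mu8=\frac\mu{40}\ge\frac{\sqrt{kN\ell}}{40000}.$$

Summing over the $D$ groups, the average regret over the random instance is at least $\sqrt{kTD\ell}/40000$. Some instance has at least this regret. $\square$

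### B.7. *Proof of Theorem 2*

First let $T\ge10^9$. Put

$$k_0=\lfloor K\rfloor,\qquad D_0=\big\lfloor\min\{I,J/2,1/(3\rho)\}\big\rfloor,\qquad m_0=\lfloor I/D_0\rfloor.$$

These are positive integers with $k_0\ge K/2$, $d/6\le D_0\le d$ and $m_0\ge I/(2d)$. Hence $L\le\log(2em_0)\le2\log(em_0)$, and

$$k_0D_0\log(em_0)\ge KdL/24.$$

Move from $(1,1,1)$ to $(k_0,D_0,m_0)$ by raising one coordinate by one at each step. The quantity $kD\log(em)$ starts at $1$ and at most doubles at each step. Take the last triple $(k,D,m)$ for which it is at most $10^{-9}T$. This triple satisfies

$$kD\log(em)\ge\min\{10^{-9}T/2,\ KdL/24\}.$$

Apply Proposition 3 to it. Pad the instances to $I$ services and $J$ types, using unused services with $C_i=T$ and no replenishment, and types of probability zero. The resulting instances lie in $\mathcal M_\rho$, because $\mathbb E[R_{it}^2]=k\,\mathbb E[R_{it}]\le K\beta_i$, $a_{ij}\le1\le K$ and $\beta_i\ge1/(3D)\ge\rho$. This proves the bound for $T\ge10^9$.

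Now let $2\le T<10^9$. Use one service with $C_1=T-1$ and no replenishment, padded as above. Its supply rate is at least $1/2$. Requests consume one unit. In each timestep, a request of reward $1$ arrives with probability $1-1/(2T)$, and one of reward $1/2$ arrives with probability $1/(4T)$.

Suppose that the first timestep brings a low request.

- If the policy accepts it, the policy loses at least $1/2$ when all later timesteps bring high requests. This has probability at least $1/2$.
- If the policy rejects it, the policy loses at least $1/2$ when some later timestep is empty. This has probability at least $1-e^{-1/8}>1/9$.

The regret is therefore at least $1/(72T)$. In this range of $T$, that is at least $cT$ for a sufficiently small absolute constant $c$. $\square$

### B.8. *Proof of Lemma 3*

Write $\Psi(g)=\log\int e^{g(\boldsymbol v)}\,\mathrm d\boldsymbol v$, where the integral is over the box, and fix $\eta>0$. Let $\boldsymbol v^*$ maximise $f$. The map $\boldsymbol v\mapsto(\boldsymbol v+\boldsymbol v^*)/2$ sends the box into itself and has Jacobian $2^{-J}$. By concavity, $2f((\boldsymbol v+\boldsymbol v^*)/2)\ge f(\boldsymbol v)+\max f$. Therefore

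$$\eta\max f\le J\log2+\Psi(2\eta f)-\Psi(\eta f).\tag{B6}$$

Jensen's inequality and the hypothesis give

$$\mathbb E[\Psi(2\eta f)]\le\Psi(2\eta F)+2\eta^2\sigma^2\le\Psi(\eta F)+\eta\max F+2\eta^2\sigma^2.$$

Let $\nu$ be the probability measure with density proportional to $e^{\eta F}$. Again by Jensen's inequality,

$$\Psi(\eta f)-\Psi(\eta F)=\log\int e^{\eta(f-F)}\,\mathrm d\nu\ge\eta\int(f-F)\,\mathrm d\nu,$$

and the right-hand side has mean zero. Taking expectations in (B6) now gives

$$\mathbb E[\max f]-\max F\le\frac{J\log2}\eta+2\eta\sigma^2.$$

Minimise over $\eta>0$. $\square$

### B.9. *Proof of Theorem 3*

Discard the types with $\lambda_j=0$. Let $S_i(t)=C_i+\sum_{\tau\le t}R_{i\tau}$, and let $N_j(t)$ count the type $j$ arrivals up to time $t$. Put

$$W_j=\max_{0\le t\le T}\big|N_j(T)-N_j(t)-\lambda_j(T-t)\big|,\qquad W=\sum_jW_j.$$

Doob's $L^2$ inequality gives $\mathbb E[W_j]\le4\sqrt{\lambda_jT}$, so $\mathbb E[W]\le4\sqrt{JT}$.

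For a vector of targets $\boldsymbol v\in\prod_j[0,\lambda_jT]$, let $z_j(t)=(v_j-\lambda_j(T-t))^+$. This is the latest fluid schedule that reaches the target $v_j$. Define its largest shortage and its penalised value by

$$\Gamma(\boldsymbol v)=\max_{i,t}\Big(\sum_ja_{ij}z_j(t)-S_i(t)\Big)^+,\qquad f(\boldsymbol v)=\sum_jr_jv_j-J\,\Gamma(\boldsymbol v).$$

The function $f$ is uniformly bounded, continuous and concave. Changing one vector $\boldsymbol R_t$ changes $f(\boldsymbol v)$ by at most $JK$. By A.3, Lemma 3 applies with $\sigma=JK\sqrt T/2$, and

$$\mathbb E[\max f]\le\max\mathbb E[f]+1.2\,KJ^{3/2}\sqrt T.\tag{B7}$$

*Offline revenue.* Let $X_j^*(t)$ be the cumulative acceptances of an optimal offline solution, and take $v_j=(X_j^*(T)-W_j)^+\le\lambda_jT$. Then

$$X_j^*(t)\ge X_j^*(T)-\big(N_j(T)-N_j(t)\big)\ge X_j^*(T)-W_j-\lambda_j(T-t).$$

Hence $z_j(t)\le X_j^*(t)$ for all $j$ and $t$, so $\Gamma(\boldsymbol v)=0$. It follows that

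$$\mathrm{OFF}_T\le\max f+W.\tag{B8}$$

*Online revenue.* Now let $\boldsymbol v$ be a deterministic maximiser of $\mathbb E[f]$, and let $X_j(t)$ denote the policy's cumulative acceptances. The policy accepts a type $j$ request at time $t$ exactly when inventory suffices and $X_j(t-1)+1\le z_j(t)$. The lag $g_j(t)=z_j(t)-X_j(t)$ is always non-negative, and $g_j(0)=0$.

Suppose that a type $j$ request is rejected at time $t$. Then either $g_j(t)<1$, or some service $i$ used by $j$ satisfies

$$a_{ij}+\sum_{j'}a_{ij'}X_{j'}(t)>S_i(t)\ge\sum_{j'}a_{ij'}z_{j'}(t)-\Gamma(\boldsymbol v).$$

In the second case $a_{ij}g_j(t)<a_{ij}+\Gamma(\boldsymbol v)$. Since $a_{ij}\ge1$, both cases give $g_j(t)\le1+\Gamma(\boldsymbol v)$.

Let $t$ be the last time that a type $j$ request is rejected, or $t=0$ if there is none. All later type $j$ requests are accepted, so

$$g_j(T)\le g_j(t)+\lambda_j(T-t)-\big(N_j(T)-N_j(t)\big)\le1+\Gamma(\boldsymbol v)+W_j.$$

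Consequently,

$$\mathrm{ALG}_T=\sum_jr_j\big(v_j-g_j(T)\big)\ge f(\boldsymbol v)-J-W.\tag{B9}$$

Combining (B7), (B8) and (B9),

$$\mathit{Regret}_T\le1.2\,KJ^{3/2}\sqrt T+J+8\sqrt{JT}\le11KJ^{3/2}\sqrt T.\qquad\square$$
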